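# Echoes and Omissions in Social Learning with Bounded Beliefs

Claude

*Autonomous unpublished manuscript*

In the sequential model of Acemoglu, Dahleh, Lobel and Ozdaglar (2011), a society with bounded private beliefs can learn if some agents act alone and others observe the entire history. I determine the limits of this mechanism in two classes of networks.

In the first class, each agent observes nobody, one predecessor, or everybody, the last with non-vanishing probability. Given expanding observations, a series test involving only the network is necessary and sufficient for learning under all signal structures and equilibria. If sampling does not favour older agents, the test is exact for each bounded signal structure and each equilibrium.

In the second class, the history is replaced by a public record that omits some actions, and these actions are seen only occasionally. However slowly the probability of acting alone vanishes, one omission can prevent learning for any given bounded signal structure. When ties favour action 0, omitting slightly more than order $\log n$ of the first $n$ actions can prevent learning for all bounded signal structures at once. Within this class, the logarithm cannot be improved.

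*Key words:* Social learning, Networks, Bounded beliefs, Imitation, Confounded learning

*JEL Codes:* C72, D83, D85

## 1. INTRODUCTION

Can a few people who decide for themselves rescue a society from a mistaken consensus? When private signals have bounded strength and all past actions are visible, rational agents may settle on the wrong action for ever (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992; Smith and Sørensen, 2000). Acemoglu, Dahleh, Lobel and Ozdaglar (2011), henceforth ADLO, identified a way out. Suppose that agent $n$ is *isolated*, that is, observes nobody, with a probability $r_n$ that tends to zero. Isolated agents follow their signals, and agents who see the entire history can collect the evidence.

In its simplest form, Theorem 4 of ADLO asserts that $\sum_n r_n=\infty$ is enough for learning. The other hypotheses are that observations expand and that the probability $f_n$ of seeing the entire history is bounded away from zero. Chen (2026) recently gave a counterexample, and proved that learning does follow from the stronger condition

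$$\sum_n \frac{r_n^2}{1-f_n}=\infty. \tag{1.1}$$

Two questions remain. How much isolation is really needed? And must the history really be entire?

To see what is at stake, think of physicians choosing between two treatments. Some consult a registry of past prescriptions, some ask one colleague, and a few rely on their own judgement. A reader of the registry who finds an unusual prescription cannot tell where it came from. It may be an independent judgement. It may be an *echo*, a copy of a copy of an old decision. If the registry has *omissions*, it may also be a copy of a decision that the reader has never seen. Echoes dilute the evidence in dissent. Omissions can make even the long-run frequency of dissent ambiguous.

I prove four theorems. Theorem 1 concerns networks with expanding observations in which each agent observes nobody, one predecessor, or (with non-vanishing probability) everybody. Let $e_n^K$ be the conditional probability that a chain of single observations leads from agent $n$ back to the first $K$ agents. Learning occurs for all signal structures and equilibria if and only if

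$$\sum_{n>K} \frac{r_n^2}{r_n+e_n^K}=\infty\quad\text{almost surely, for every }K.$$

If older agents are never more likely to be sampled than recent ones, the same test decides learning for each bounded signal structure and each equilibrium. For example, let $r_n=n^{-\gamma}$, and let a share $w\in(0,1)$ of agents observe one uniformly drawn predecessor. ADLO's statement predicts learning for $\gamma\le1$, and (1.1) establishes it for $\gamma\le 1/2$. The true boundary is $\gamma=1-w/2$.

The other theorems concern networks in which agents see, with probability tending to one, a public record containing almost every past action. Theorem 2 shows that, for any bounded signal structure, there is such a network in which a *single* action is omitted and no equilibrium achieves learning. The probabilities $r_n$ may vanish as slowly as one likes, so no stronger condition on their decay can compensate for the omission.

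That network is tuned to the signal structure. Theorem 3 removes the tuning. For any $g$ with $g(n)/\log n\to\infty$, it gives one network that eventually omits at most $g(n)$ of the first $n$ actions and defeats *every* bounded signal structure, under ADLO's convention that ties favour action 0. Theorem 4 shows that, in the same class of networks, $o(\log n)$ omissions cannot do this if $r_n\ge n^{-\gamma}$ for some $\gamma<1/2$.

The closest work is Chen (2026). The observation that imitators can mask isolated agents is Chen's, as is the role of the squared probability in (1.1). Chen's sufficient condition allows more general neighbourhoods than my Theorem 1, but it is not a characterization and it keeps the requirement that some agents see the entire history. Sgroi (2002) studies the value of forcing agents to act alone. Peres, Rácz, Sly and Stuhl (2020) find the optimal speed of learning with binary signals when every agent sees either everything or nothing. Vives (1993) shows how noise slows learning as agents respond less to their signals. Random sampling of predecessors is studied by Banerjee and Fudenberg (2004) and Smith and Sørensen (2008). Chen (2026) and Sugano (2026) also obtain learning on deterministic networks, by a different mechanism.

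The failures in Theorems 2 and 3 resemble the confounded learning of Smith and Sørensen (2000), which comes from conflicting preferences. They also resemble the identification failure of Acemoglu, Chernozhukov and Yildiz (2016), which comes from uncertainty about the signal distribution. Here preferences are identical, and the signal structure and network topology are common knowledge. My main tools are the dichotomy of Kakutani (1948), in the sequential form due to Kabanov, Liptser and Shiryaev (1977), and the imitation argument used by ADLO.

Section 2 sets out the model, and Section 3 derives two properties of equilibrium. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. MODEL

The model is that of ADLO. The state $\theta\in\{0,1\}$ is uniformly distributed. Agents $n=1,2,\dots$ choose actions $x_n\in\{0,1\}$ in turn, and each wants to match the state. Write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$.

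Given $\theta$, the private signals $s_n$ are independent with law $\mathbb F_\theta$. The laws $\mathbb F_0$ and $\mathbb F_1$ are distinct and mutually absolutely continuous. Let $L=d\mathbb F_1/d\mathbb F_0$. Private beliefs are *bounded* if $L$ and $1/L$ are essentially bounded. In that case I also call the signal structure bounded, and write $\bar L$ for the essential supremum of $L$. Signals are *symmetric binary* if $s_n\in\{0,1\}$ equals $\theta$ with the same probability in both states, and this probability lies in $(1/2,1)$.

Agent $n$ observes her signal, a neighbourhood $B(n)\subseteq[n-1]$, and the action of each member of $B(n)$. She does not observe the neighbourhoods of others. The sets $B(n)$ have laws $\mathbb Q_n$ and are independent of each other, of the state and of the signals. The sequence $\{\mathbb Q_n\}$, called the *network topology*, is common knowledge. It has *expanding observations* if $\max B(n)\to\infty$ in probability, where $\max\emptyset=0$. Throughout,

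$$r_n=\mathbb Q_n(B(n)=\emptyset),$$

and $0/0$ is read as $0$.

**Definition 1.** *A topology is* mixed *if agent $n$ observes nobody with probability $r_n$, only agent $m<n$ with probability $w_{nm}$, and all of $[n-1]$ with the remaining probability $f_n$, where $\liminf_n f_n>0$. It has* monotone sampling *if $w_{nm}$ is non-decreasing in $m\in[n-1]$ for each $n$.*

I write $w_n=\sum_m w_{nm}$. Uniform sampling, uniform sampling from the last $d$ agents, and observation of the immediate predecessor are all monotone.

**Definition 2.** *Let $D\subset\mathbb N$ have infinite complement. Members of $D$ are* hidden, *the other agents are* recorded, *and the* record *at date $n$ is $[n-1]\setminus D$. A topology is* censored, with hidden set $D$, *if each agent observes nobody, one hidden agent, or the record, and the probability of observing the record tends to one.*

Every censored topology has expanding observations. By Theorem 2 of ADLO, it therefore achieves learning when private beliefs are unbounded.

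## 3. EQUILIBRIUM STRATEGIES

### 3.1. *Individual decisions*

An equilibrium is a pure strategy profile in which each agent maximizes the probability of matching the state given her information. *Asymptotic learning* occurs if $\mathbb P(x_n=\theta)\to1$.

Fix an equilibrium, and let $\mathbb P_\theta$ denote probability conditional on the state. A profile of finitely many actions is *feasible* if it has positive probability. By mutual absolute continuity, feasibility does not depend on the state. An agent who sees the feasible profile $y$ on $B$ has *social odds*

$$\lambda=\mathbb P_1(x_B=y)/\mathbb P_0(x_B=y).$$

She chooses 1 if $\lambda L(s_n)>1$ and 0 if $\lambda L(s_n)<1$. Let $\sigma^0$ be the equilibrium in which ties favour action 0. If $L$ has an atomless distribution, all equilibria agree with $\sigma^0$ almost surely.

Let $\varphi_n^\theta(B,y)$ be the probability that agent $n$ chooses 1 in state $\theta$ after seeing $y$ on $B$.

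**Lemma 1.** *There is a constant $\kappa\in(0,1)$, depending only on the signal structure, such that at every feasible observation:*

*(a) $\varphi_n^1\ge\varphi_n^0$;*

*(b) if $\lambda\le1+\kappa$, then $\varphi_n^1-\varphi_n^0\ge\kappa\varphi_n^1$ and $\varphi_n^1\le1-\kappa$;*

*(c) if $\lambda\ge1$, then $\varphi_n^0\ge\kappa$.*

Part (b) says that a choice of 1 which is not supported by the observed actions carries at least a fixed amount of evidence, however rare that choice is.

### 3.2. *Revealing histories*

Call the history *revealing* if the laws of $(x_1,x_2,\dots)$ under $\mathbb P_0$ and $\mathbb P_1$ are mutually singular. The next result adapts the second half of ADLO's proof of their Theorem 4.

**Proposition 1.** *Suppose that observations are expanding and that*

$$\liminf_{n\to\infty}\mathbb Q_n(B(n)\supseteq[K])>0\quad\text{for every }K. \tag{3.1}$$

*For every signal structure and equilibrium, asymptotic learning occurs if and only if the history is revealing. In particular, it occurs if $\sum_n r_n^2=\infty$.*

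Mixed topologies satisfy (3.1). The bound need not be uniform in $K$, so (3.1) also holds if, with non-vanishing probability, an agent sees a sample that includes each predecessor independently with probability $p>0$.

## 4. MAIN RESULTS

### 4.1. *An exact condition for mixed topologies*

Imagine that the first $K$ agents dissent from a consensus, that every later agent who samples a dissenter copies her, and that nobody else ever dissents. This defines a process that depends only on the topology.

**Definition 3.** *The* echo of $[K]$ *is the binary process $\xi^K$ in which $\xi^K_m=1$ for $m\le K$ and, for $n>K$, the conditional probability of $\xi_n^K=1$ given the past is*

$$e_n^K=\sum_{m<n}w_{nm}\,\xi_m^K .$$

*A mixed topology satisfies the* echo condition *if*

$$\sum_{n>K}\frac{r_n^2}{r_n+e_n^K}=\infty\quad\text{almost surely, for every }K\ge1. \tag{4.1}$$

**Theorem 1.** *Consider a mixed topology with expanding observations.*

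*(a) If the echo condition holds, asymptotic learning occurs for every signal structure and in every equilibrium.*

*(b) If it fails and sampling is monotone, asymptotic learning fails for every bounded signal structure and in every equilibrium.*

*(c) If it fails, then, whether or not sampling is monotone, every symmetric binary signal structure has an equilibrium without asymptotic learning.*

The form of the series is easy to explain. Against a settled consensus, the probability of dissent differs between the states by about $r_n$. The information in an action is the square of this difference divided by the total probability of dissent.

It is less clear why that total can be replaced by $r_n+e_n^K$. The echo ignores all later isolated agents and everyone who copies them, and it ignores the fact that a sampler may overrule her neighbour. The reason is that, on paths where the total information is finite, fresh dissent is statistically undetectable. It can then be switched off after some date $K$ without making those paths negligible, and what remains is dominated by an echo.

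### 4.2. *Phase transitions*

Under uniform sampling, the echo condition becomes a deterministic test.

**Corollary 1.** *Let private beliefs be bounded, and consider a mixed topology with $w_{nm}=w_n/(n-1)$. Put $M_1=1$ and $M_n=M_{n-1}\,(1+w_n/(n-1))$. In every equilibrium, asymptotic learning occurs if and only if*

$$r_n\to0\quad\text{and}\quad\sum_{n\ge2}\frac{r_n^2}{r_n+M_n-M_{n-1}}=\infty .$$

*In particular:*

*(a) if $w_n=w\in(0,1)$ and $r_n=n^{-\gamma}$ for large $n$, with $\gamma>0$, learning occurs if and only if $\gamma\le1-w/2$;*

*(b) if $w_n=C/\log n$ and $r_n=1/n$ for large $n$, with $C>0$, learning occurs if and only if $C\le2$.*

Isolation probabilities of order $1/n$ are optimal in the setting of Peres *et al.* (2020). Part (b) shows that even a vanishing share of samplers can destroy learning at that order. The outcome is different when samples are recent.

**Corollary 2.** *Let private beliefs be bounded, and consider a mixed topology in which samplers draw uniformly from their last $d$ predecessors, for a fixed $d$. In every equilibrium, asymptotic learning occurs if and only if $r_n\to0$ and $\sum_n r_n=\infty$.*

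Thus no test based only on the totals $r_n$ and $w_n$ can be exact. Among guarantees based only on these totals, Chen's condition (1.1) is the best possible.

**Corollary 3.** *Fix totals $r_n$ and $w_n$ that arise from some mixed topology, with $r_n\to0$. The following are equivalent:*

*(i) $\sum_n r_n^2/(r_n+w_n)=\infty$;*

*(ii) every mixed topology with these totals and with expanding observations achieves asymptotic learning for all signal structures and equilibria.*

### 4.3. *No learning with one omitted action*

By Proposition 1, enough isolation overcomes any echo. It cannot overcome an omission.

**Theorem 2.** *Fix a bounded signal structure and a sequence $\rho_n\in[0,1]$ with $\rho_n\to0$. There is a censored topology with exactly one hidden agent, and with $r_n\ge\rho_n$ for all $n$, in which asymptotic learning fails in every equilibrium.*

In the construction, the hidden agent is copied at a rate proportional to the rate of isolation. Readers of the record who herd on action 0 then face two explanations for the dissent that they see. Either the state is 1 and the hidden agent chose 0, or the state is 0 and the hidden agent chose 1. The two explanations predict exactly the same data.

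### 4.4. *One network for all bounded signal structures*

The exact match in Theorem 2 requires knowledge of the signal structure. A sparse set of omissions makes this knowledge unnecessary.

**Theorem 3.** *Let $\rho_n\in[0,1]$ with $\rho_n\to0$, and let $g(n)/\log n\to\infty$. There is a censored topology, with $r_n\ge\rho_n$ for all $n$ and $|D\cap[n]|\le g(n)$ for all large $n$, such that asymptotic learning fails in $\sigma^0$ for every bounded signal structure.*

Here hidden agents are copied at many different rates, so that their actions act as digits of an unknown rate of dissent. The rates are chosen so that this unknown number has a positive density in both states. Whatever shift the state causes, the hidden actions could have caused it too.

Suppose that $\sum_n\rho_n^2=\infty$ in Theorem 2 or 3. If each reader of the record were instead shown every past action independently with probability $1/100$, Proposition 1 would give learning in every equilibrium. Society can therefore learn when each reader sees a random one per cent of the past, and fail when the same readers see all of it except one action.

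The last theorem shows that the logarithm in Theorem 3 is the right order.

**Theorem 4.** *Consider a censored topology with $|D\cap[n]|=o(\log n)$. Suppose that $r_n\ge n^{-\gamma}$ for some $\gamma\in(0,1/2)$ and all large $n$. For almost every $\tau\in(0,1)$, asymptotic learning occurs in $\sigma^0$ under symmetric binary signals of accuracy $(1+\tau)/2$.*

The record measures the rate of dissent to polynomial precision, while $o(\log n)$ hidden actions offer only $n^{o(1)}$ alternative explanations. For almost every accuracy, no explanation involving the wrong state fits.

## 5. CONCLUSION

Learning from isolated agents requires that their dissent can be told apart from imitation. In mixed topologies with monotone sampling, the echo condition says exactly when this is possible, and the answer is the same for all bounded signals. In censored topologies, no vanishing rate of isolation guarantees it.

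The results have three limitations. Theorem 1 treats samples of size one; with larger samples, disagreement can itself lead agents to use their signals. Theorems 3 and 4 fix the tie-breaking rule. Theorem 4 applies only to censored topologies, so it leaves open whether richer neighbourhoods would allow fewer omissions to defeat all bounded signal structures.

## APPENDIX A: MAIN PROOFS

### *Preliminaries*

For $a,b\in[0,1]$, let $H(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. Writing $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$, and likewise for the second term, gives

$$\frac{(a-b)^2}{4\max(a,b)}\le H(a,b)\le\frac2\eta\,\frac{(a-b)^2}{\max(a,b)}. \tag{A1}$$

The lower bound always holds. The upper bound holds if $\min(a,b)\le1-\eta$, where $\eta>0$.

The following lemma is due to Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977). I include a proof of the form needed here.

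**Lemma A1.** *Let $\mu$ and $\nu$ be laws on $\{0,1\}^{\mathbb N}$ under which $x_n=1$ has conditional probabilities $a_n(x^{n-1})$ and $b_n(x^{n-1})$. Let $\mathcal H=\sum_nH(a_n,b_n)$. Let $F$ be the set of sequences whose initial segments all have positive probability under both laws.*

*(i) If $\mathcal H=\infty$ $\mu$-almost surely, then $\mu$ and $\nu$ are mutually singular.*

*(ii) The laws $\mu$ and $\nu$ have the same null subsets of $F\cap\{\mathcal H<\infty\}$.*

*Proof.* Work under $\mu$, and write $H_n=H(a_n,b_n)$. Let $1+y_n$ equal $\sqrt{b_n/a_n}$ if $x_n=1$ and $\sqrt{(1-b_n)/(1-a_n)}$ if $x_n=0$. Given the past, $y_n$ has mean $-H_n/2$ and second moment at most $H_n$. The likelihood ratios $\prod_{k\le n}(1+y_k)^2$ converge almost surely to the density $\Lambda$ of the absolutely continuous part of $\nu$.

The process $\prod_{k\le n}(1+y_k)/(1-H_k/2)$ is a non-negative supermartingale, so it is almost surely bounded. Hence $\Lambda=0$ almost surely on $\{\mathcal H=\infty\}$, which proves (i).

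On $\{\mathcal H<\infty\}$, the conditional means and second moments are summable, so $\sum y_n$ and $\sum y_n^2$ converge almost surely. On $F$, no $y_n$ equals $-1$. Thus $\Lambda>0$ almost surely on $F\cap\{\mathcal H<\infty\}$, and every $\nu$-null subset of this set is $\mu$-null. Exchanging $\mu$ and $\nu$ completes (ii). ‖

For a given equilibrium, define

$$\pi_n^\theta=\sum_B\mathbb Q_n(B)\,\varphi_n^\theta(B,x_B),\qquad \mathcal H^*=\sum_nH(\pi_n^0,\pi_n^1).$$

Here $\pi_n^\theta$ is the probability of $x_n=1$ given $\theta$ and $x^{n-1}$. Both states have the same feasible histories. By Lemma A1, the history is therefore revealing if and only if $\{\mathcal H^*<\infty\}$ is null, in either state.

Let $\lambda_n$ be the social odds of $x^{n-1}$. By martingale convergence, $\lambda_n$ has an almost sure limit in $[0,\infty]$. If the history is revealing, this limit is $0$ in state 0.

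### *Proofs of Lemma 1 and Proposition 1*

*Proof of Lemma 1.* Let $A$ be the set of signals that lead to action 1. Then $\{L>1/\lambda\}\subseteq A\subseteq\{L\ge1/\lambda\}$, and

$$\varphi_n^1-\varphi_n^0=\int_A(L-1)\,d\mathbb F_0=\int_{A^c}(1-L)\,d\mathbb F_0. \tag{A2}$$

The first integrand is non-negative if $\lambda\le1$, and the second if $\lambda\ge1$. This proves (a).

Since $L$ is non-constant with mean one under $\mathbb F_0$, there is $t<1$ with $\mathbb F_0(L<t)>0$. The set $A_0=\{L\ge t\}$ satisfies $0<\mathbb F_0(A_0)<\mathbb F_1(A_0)<1$. If $\lambda\le1/t$, then $A\subseteq A_0$, and $L$ is at least as large on $A$ as on $A_0\setminus A$. Therefore

$$\mathbb F_1(A)\le\mathbb F_1(A_0)\quad\text{and}\quad\mathbb F_0(A)\le\mathbb F_1(A)\,\mathbb F_0(A_0)/\mathbb F_1(A_0).$$

If $\lambda\ge1$, then $\mathbb F_0(A)\ge\mathbb F_0(L>1)>0$. Parts (b) and (c) follow for small $\kappa$. ‖

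*Proof of Proposition 1.* Let $\epsilon_n=\mathbb P(x_n\ne\theta)$, and let $\epsilon_K^*$ be the error probability of the best guess based on $x^K$. By martingale convergence, the history is revealing if and only if $\epsilon_K^*\to0$. Since $\epsilon_K^*\le\epsilon_K$, learning implies that the history is revealing.

For the converse, it suffices to show that $\bar\epsilon=\limsup_n\epsilon_n$ is at most $\epsilon_K^*$ for every $K$. Suppose that $\bar\epsilon>\epsilon_K^*$, and let $\eta>0$ be smaller than the limit inferior in (3.1). An agent whose neighbourhood contains $[K]$ errs with probability at most $\epsilon_K^*$. An agent with a non-empty neighbourhood $B$ errs with probability at most $\epsilon_{\max B}$, because she can copy her latest neighbour. Expanding observations then give

$$\bar\epsilon\le\eta\,\epsilon_K^*+(1-\eta)\,\bar\epsilon<\bar\epsilon,$$

a contradiction.

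Finally, Lemma 1 gives $\pi_n^1-\pi_n^0\ge\kappa^2r_n$. If $\sum r_n^2=\infty$, then $\mathcal H^*=\infty$ almost surely by (A1). ‖

### *Proof of Theorem 1*

Every agent is correct with probability at least $1/2$. Consequently, a single observed 0 has social odds at most one, and a single observed 1 has social odds at least one.

*Part (a).* Suppose that learning fails. By Proposition 1, $\{\mathcal H^*<\infty\}$ has positive probability. By Lemma A1, the two states have the same null subsets of this event. After exchanging the labels 0 and 1 if necessary, we may therefore assume that

$$E=\{\mathcal H^*<\infty,\ \lim_n\lambda_n\le1\}$$

has positive probability under $\mathbb P_1$. Discard from $E$ the null set of sequences that have an infeasible initial segment.

Split the probability of action 1 into a copied part and a fresh part:

$$c_n=\sum_{m<n}w_{nm}\,x_m\,\varphi_n^1(\{m\},1),\qquad \iota_n=\pi_n^1-c_n.$$

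The fresh part comes from seeing nobody, a single 0, or the entire history. On $E$, all three observations have social odds at most $1+\kappa$ for large $n$. For such $n$, Lemma 1 gives

$$\pi_n^1-\pi_n^0\ge\kappa\iota_n,\qquad \iota_n\ge\kappa r_n,\qquad \pi_n^1\le1-\kappa f_n.$$

The first inequality and the lower bound in (A1) imply that

$$\sum_n\frac{\iota_n^2}{\iota_n+c_n}<\infty\quad\text{on }E. \tag{A3}$$

The function $t\mapsto t^2/(t+c)$ is increasing, so the second inequality yields

$$\sum_n\frac{r_n^2}{r_n+c_n}<\infty\quad\text{on }E. \tag{A4}$$

The third inequality, (A3) and the upper bound in (A1) show that $\sum_nH(\pi_n^1,c_n)<\infty$ on $E$.

Let $\nu_K$ be the law with conditional probabilities $\pi_n^1$ for $n\le K$ and $c_n$ for $n>K$. By (A3), $\sum_{n:\,c_n=0}\pi_n^1<\infty$ on $E$. The conditional Borel–Cantelli lemma shows that, almost surely on $E$, only finitely many $n$ have both $c_n=0$ and $x_n=1$. Hence, for some $K$, the subset $E_K$ of $E$ on which no such $n$ exceeds $K$ has $\mathbb P_1(E_K)>0$.

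Every initial segment of a sequence in $E_K$ has positive probability under $\nu_K$. Indeed, for $n>K$, $x_n=1$ implies $c_n>0$, and $x_n=0$ implies $c_n\le\pi_n^1<1$. Lemma A1(ii) now gives $\nu_K(E_K)>0$. The series in (A4) thus converges with positive probability under $\nu_K$.

Generate $x\sim\nu_K$ and the echo $\xi^K$ from the same independent uniform variables $U_n$, by setting $x_n=\mathbf 1\{U_n<c_n\}$ and $\xi_n^K=\mathbf 1\{U_n<e_n^K\}$ for $n>K$. By induction, $c_n\le e_n^K$ and $x_n\le\xi_n^K$. The series in (4.1) therefore converges with positive probability, and the echo condition fails.

*Part (b).* Suppose that the series in (4.1) converges with positive probability for some $K$, and that learning nevertheless occurs. I show that $\mathbb P_0(\mathcal H^*<\infty)>0$, which contradicts Proposition 1.

*Step 1: reduction to two series.* Since errors vanish and beliefs are bounded, there is $K_0\ge1$ such that anyone who observes only an agent $m>K_0$ copies her. Moreover, $\lambda_n\to0$ almost surely in state 0, so observers of the entire history eventually choose 0 regardless of their signals. Put

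$$b_n=\sum_{K_0<m<n}w_{nm}x_m.$$

Then, $\mathbb P_0$-almost surely and for all large $n$,

$$0\le\pi_n^1-\pi_n^0\le r_n+K_0w_{nK_0},\qquad \pi_n^1\le1-f_n,$$

where the first bound uses monotone sampling. Also $\pi_n^0\ge\kappa r_n+b_n$ for every $n$. By (A1), it suffices to show that the series

$$\sum_n\frac{w_{nK_0}^2}{\pi_n^0}\qquad\text{and}\qquad\sum_n\frac{r_n^2}{r_n+b_n} \tag{A5}$$

both have convergent tails on an event of positive $\mathbb P_0$-probability.

*Step 2: the first series.* Let $N_n=\sum_{K_0<m\le n}x_m$. Monotone sampling gives $\pi_n^0\ge b_n\ge w_{nK_0}N_{n-1}$. When $N_{n-1}\ge1$, it follows that $w_{nK_0}^2/\pi_n^0\le\pi_n^0/N_{n-1}^2$. Furthermore,

$$\mathbb E_0\sum_{n:\,N_{n-1}\ge1}\frac{\pi_n^0}{N_{n-1}^2}=\mathbb E_0\sum_{n:\,N_{n-1}\ge1}\frac{x_n}{N_{n-1}^2}\le\sum_{k\ge1}\frac1{k^2}.$$

The first series thus has a convergent tail almost surely on the event that $x_m=1$ for some $m>K_0$.

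*Step 3: the second series.* Since $e_n^K\le1-f_n$, the echo almost surely has infinitely many zeros. We can therefore find $T>\max(K,K_0)$ and a possible value $z$ of $(\xi_1^K,\dots,\xi_T^K)$ with two properties. First, $z$ has at least $K_0$ zeros in positions after $K_0$. Second, conditional on $z$, the series in (4.1) converges with positive probability. Match each $m\le K_0$ with a different one of these zeros. Monotone sampling gives

$$\sum_{m\le T}w_{nm}z_m\le\sum_{K_0<m\le T}w_{nm}\qquad(n>T). \tag{A6}$$

The history $x^T=(1,\dots,1)$ is feasible. To see this, suppose that $n-1$ initial ones are feasible and give $\lambda_n\ge1$. Then every possible observation of agent $n$ has social odds at least one. Hence $\pi_n^0\ge\kappa$ and $\lambda_{n+1}=\lambda_n\pi_n^1/\pi_n^0\ge1$, which completes the induction.

Start the action process in state 0 from this history, and start the echo from $z$. Continue both with common uniform variables, as in part (a). By (A6) and induction, $e_n^K\le b_n\le\pi_n^0$ and $\xi_n^K\le x_n$ for all $n>T$. The second series in (A5) therefore converges with positive probability on $\{x^T=(1,\dots,1)\}$. Step 2 applies on the same event, which proves (b).

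*Part (c).* Let an indifferent agent copy her neighbour if she has exactly one, and follow her signal otherwise. By induction, this equilibrium is symmetric under exchange of the labels 0 and 1. Each action therefore has the same accuracy in both states, and this accuracy is at least that of a signal. It follows that every agent with exactly one neighbour copies her.

The proof of (b) now applies with $K_0=0$. The term $K_0w_{nK_0}$ and the first series in (A5) disappear, and (A6) is trivial. These were the only uses of monotone sampling. ‖

### *Proofs of Corollaries 1–3*

An isolated agent errs with probability at least $\kappa$, so $r_n\to0$ is necessary for learning. In Corollaries 1 and 2, it is also equivalent to expanding observations, and sampling is monotone. It remains to evaluate the echo condition.

*Proof of Corollary 1.* For $n\ge K$, let $W_n=M_n^{-1}\sum_{m\le n}\xi_m^K$. This is a positive martingale, and

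$$e_n^K=(M_n-M_{n-1})\,W_{n-1}.$$

The variance of its $n$th increment is at most

$$\frac{\mathbb E\,e_n^K}{M_n^2}=W_K\,\frac{M_n-M_{n-1}}{M_n^2}\le W_K\left(\frac1{M_{n-1}}-\frac1{M_n}\right).$$

Thus $W_n$ converges almost surely and in $L^2$ to a limit with mean $W_K>0$. The limit is almost surely finite, and it is positive with positive probability. Hence (4.1) is equivalent to divergence of the stated series.

In case (a), $M_n-M_{n-1}\asymp n^{w-1}$. The terms of the series are of order $\min(n^{-\gamma},n^{1-w-2\gamma})$, and their sum diverges exactly when $\gamma\le1-w/2$. In case (b), $M_n\asymp(\log n)^C$. The terms are of order $1/[n(1+(\log n)^{C-1})]$, and their sum diverges exactly when $C\le2$. ‖

*Proof of Corollary 2.* Since $e_n^K\le1-f_n$, the echo almost surely contains $d$ consecutive zeros. From then on $e_n^K=0$. Thus (4.1) reduces to $\sum r_n=\infty$. ‖

*Proof of Corollary 3.* Since $e_n^K\le w_n$, Theorem 1(a) shows that (i) implies (ii). If (i) fails, then $\sum r_n^2<\infty$, so there are positive $\eta_n\to0$ with $\sum r_n^2/\eta_n<\infty$. Put sampling probability $\min(w_n,\eta_n)$ on agent 1 and the rest of $w_n$ on agent $n-1$. Observations expand, and

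$$\frac{r_n^2}{r_n+e_n^1}\le\frac{r_n^2}{r_n+w_n}+\frac{r_n^2}{\eta_n}.$$

The echo condition fails, so (ii) fails by Theorem 1(c). ‖

### *Proof of Theorem 2*

Consider a censored topology, a bounded signal structure and an equilibrium. Let $G_T$ be the event that, at every date $n>T$, the recorded actions are feasible and have social odds below $1/\bar L$. These events increase with $T$ and depend only on recorded actions. Let $\mathbb P_\theta^T$ be the law of the modified process in which readers of the record choose 0 at all dates after $T$, while all other decision rules are unchanged.

**Lemma A2.**

*(i) The laws $\mathbb P_\theta$ and $\mathbb P_\theta^T$ agree on subsets of $G_T$.*

*(ii) If asymptotic learning occurs, then $\mathbb P_0(\bigcup_TG_T)=1$ and $\mathbb P_1(\bigcup_TG_T)=0$.*

*(iii) Suppose that every agent with $r_n=0$ is recorded and observes the record with probability one. Then changing hidden actions in a feasible history leaves it feasible.*

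*Proof.* For (i), run both processes with the same signals and neighbourhoods. They agree until the condition defining $G_T$ first fails, because odds below $1/\bar L$ make action 0 optimal for almost every signal.

For (ii), infinitely many agents are recorded, so learning implies that the recorded actions determine $\theta$ almost surely. The odds of the record then tend to $0$ in state 0 and to $\infty$ in state 1.

For (iii), an agent with $r_n>0$ takes either action with positive probability after any history. Every other agent has both her action and her observation unchanged. ‖

Let $\Delta=\int(L-1)^+d\mathbb F_0\in(0,1)$, and let $q_{\theta n}$ be the probability that agent $n$ chooses 1 in state $\theta$ when isolated. By (A2), $q_{1n}-q_{0n}=\Delta$, however ties are broken.

Let $D=\{h\}$, with $h$ to be chosen, and define the topology as follows.

- Agents $1,\dots,h-1$ are isolated.
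- Agent $h$ is isolated with probability $r_h=\max(\rho_h,1/h)$, and otherwise observes the record.
- Agent $n>h$ is isolated with probability $\rho_n$, observes $\{h\}$ with probability $\Delta\rho_n$, and otherwise observes the record.

Applying Chebyshev's inequality to $x_1+\dots+x_{h-1}$ shows that, in every equilibrium, agent $h$ errs with probability at most $r_h+1/((h-1)\Delta^2)$. This tends to zero as $h\to\infty$. Choose $h$ so large that anyone who observes only $h$ must copy her, and that $2\rho_n\le1$ for $n>h$.

Suppose that learning occurs in some equilibrium. Since $\mathbb P_0(x_h=1)>0$, Lemma A2(ii) gives a date $T\ge h$ and a history $y\in\{0,1\}^T$ with $y_h=1$ such that $\mathbb P_0(x^T=y,\,G_T)>0$. Let $y'$ be $y$ with $y_h$ changed to 0. By Lemma A2(iii), $y'$ is feasible.

Under $\mathbb P_0^T(\cdot\mid x^T=y)$, the actions after $T$ are independent with means $\rho_n(q_{0n}+\Delta)$. Under $\mathbb P_1^T(\cdot\mid x^T=y')$, they are independent with means $\rho_nq_{1n}$. These means coincide, and $y$ and $y'$ have the same recorded part. Thus $G_T$ has the same positive probability under both conditional laws. Lemma A2(i) gives $\mathbb P_1(G_T)>0$, contradicting Lemma A2(ii). ‖

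### *Proof of Theorem 3*

*Step 1: the network.* For $k\ge2$, let $I_k=\{2^k+1,\dots,2^{k+1}\}$. Choose non-decreasing integers $m_k\to\infty$ with $1\le m_k\le k$. Let them grow so slowly that $k(m_k+1)\le g(n)$ for all $n\in I_k$ when $k$ is large.

Select $m_k$ *light* agents in each $I_k$. From the remaining members of these intervals, select *heavy* agents $v_1<v_2<\cdots$, at most one in each $I_k$, such that $\rho_n\le2^{-j}$ for all $n\ge v_j$. Let $D$ consist of the light and heavy agents. Then $|D\cap[n]|\le g(n)$ for large $n$.

A hidden agent $h$ is isolated with probability $r_h$ and otherwise observes the record, where

$$r_h=\max(\rho_h,m_k^{-1/2})\ \text{ for light }h\in I_k,\qquad r_{v_j}=2^{-j}.$$

Give $v_j$ the weight $u_{v_j}=1/j$. Give each light $h\in I_k$ a weight $u_h\in[0,2^{-k}]$, in such a way that

$$\int_{\mathbb R}\exp\Big(-\eta\sum_{h\text{ light}}r_h\,(1-\cos tu_h)\Big)\,dt<\infty\quad\text{for every }\eta>0. \tag{A7}$$

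To see that such weights exist, I average over them, a device familiar from the study of Bernoulli convolutions (see Peres, Schlag and Solomyak, 2000). Draw the weights independently and uniformly from their intervals, and let $\eta\le1/2$. If $h\in I_k$ and $|t|\ge2^{k+1}$, then $\mathbb E\cos tu_h\le1/2$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the factor corresponding to $h$ has expectation at most $e^{-\eta r_h/4}$. The expected integrand in (A7) is thus at most

$$\exp\Big(-\frac\eta4\sum_{k\ge2:\ 2^{k+1}\le|t|}\sqrt{m_k}\Big).$$

This decays faster than any power of $|t|$, because $m_k\to\infty$. Almost every draw therefore satisfies (A7) for $\eta=1/2,1/3,\dots$, and hence for all $\eta>0$. Fix one such draw.

Let $C_n=\sum_{h\in D,\,h<n}u_h$. The light weights sum to less than 2. For $v_j<n\le v_{j+1}$, it follows that $\rho_n(1+C_n)\le2^{-j}(3+j)$, so $\rho_n(1+C_n)\to0$. Choose $n_0$ such that $\rho_n(1+C_n)\le1/2$ for $n\ge n_0$.

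A recorded agent $n$ is isolated with probability $\rho_n$. If $n\ge n_0$, she observes $\{h\}$ with probability $\rho_nu_h$ for each hidden $h<n$. Otherwise she observes the record. This topology is censored, has $r_n\ge\rho_n$, and meets the hypothesis of Lemma A2(iii). It does not depend on the signal structure.

*Step 2: the hidden actions have a diffuse effect.* Fix $T$ and $q\in(0,1)$. Let $y_h$, for hidden $h>T$, be independent binary variables with means $qr_h$. I claim that the law of $Y=\sum_{h>T}u_hy_h$ is equivalent to Lebesgue measure on $(0,\infty)$.

The squared modulus of the characteristic function of the light part of $Y$ is

$$\prod_{h>T\text{ light}}\big[1-2qr_h(1-qr_h)(1-\cos tu_h)\big]\le\exp\Big(-2q(1-q)\sum_{h>T\text{ light}}r_h(1-\cos tu_h)\Big).$$

Removing finitely many terms changes the integrand in (A7) by a bounded factor. The characteristic function is therefore integrable, and the light part has a continuous density $\psi$. The light part is non-negative, and it is below any given $z>0$ with positive probability, because its weights are summable. Hence $\psi>0$ on some open subinterval of $(0,z)$.

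By the Borel–Cantelli lemma, the heavy part is almost surely a finite sum. Every finite subset sum of $\{1/j:v_j>T\}$ occurs with positive probability. These sums are dense in $[0,\infty)$, since their terms tend to zero and have infinite total. Thus, for each $z>0$, the heavy part has an atom $s$ with $\psi(z-s)>0$. It follows that $Y$ has a density that is positive on $(0,\infty)$, as claimed.

*Step 3: the null events of the record depend on one number.* Fix a bounded signal structure, and suppose that learning occurs in $\sigma^0$. Let $q_\theta=\mathbb F_\theta(L>1)\in(0,1)$. Let $\phi_h^\theta(x)$ be the probability of action 1 in state $\theta$ after seeing only $x_h=x$. Under $\sigma^0$, this does not depend on who the observer is. Learning and bounded beliefs give a $K_0$ such that $\phi_h^\theta(x)=x$ for hidden $h>K_0$. Define

$$Z_n^\theta=q_\theta+\sum_{h\in D,\,h<n}u_h\,\phi_h^\theta(x_h),\qquad Z^\theta=\lim_nZ_n^\theta.$$

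Take $T\ge\max(K_0,n_0)$ and a feasible $y\in\{0,1\}^T$. Let $z_\theta(y)$ be the value of $Z_{T+1}^\theta$ determined by $y$, and work under $\mathbb P_\theta^T(\cdot\mid x^T=y)$. The hidden actions after $T$ are independent with means $q_\theta r_h$. By Step 2,

$$\text{the law of }Z^\theta\text{ is equivalent to Lebesgue measure on }(z_\theta(y),\infty). \tag{A8}$$

Given all hidden actions, the recorded actions after $T$ are independent with means $\rho_nZ_n^\theta\le1/2$. For $z>0$, let $\mu_z$ be the product law on these recorded actions with means $\min(\rho_nz,1/2)$. Almost surely only finitely many heavy agents choose 1. So, for large $k$ and $n\in I_k$,

$$0\le Z^\theta-Z_n^\theta\le\sum_{i\ge k}i\,2^{-i}=O\Big(\frac{\log n}n\Big).$$

Hence $\sum_n\rho_n(Z^\theta-Z_n^\theta)^2/Z^\theta<\infty$. The two sequences of means vanish at the same dates. By (A1) and Lemma A1(ii), almost surely

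$$\text{the conditional law of the recorded actions after }T\text{ is equivalent to }\mu_{Z^\theta}. \tag{A9}$$

*Step 4: contradiction.* Let $z^*=1+\sum_{h\in D,\,h\le K_0}u_h$. The heavy weights have infinite sum, and any finite set of heavy agents all choose 1 with positive probability. Therefore $\mathbb P_0(Z^0>z^*)>0$. By Lemma A2(i) and (ii), there are $T\ge\max(K_0,n_0)$ and a feasible $y$ with

$$\mathbb P_0^T(G_T,\ Z^0>z^*\mid x^T=y)>0.$$

Let $A$ be the set of continuations of the recorded part of $y$ for which $G_T$ occurs. By (A8) and (A9) in state 0, the set

$$V=\{z>z^*:\mu_z(A)>0\}$$

has positive Lebesgue measure.

Let $y'$ be $y$ with every hidden action set to 0. It is feasible by Lemma A2(iii), it has the same recorded part as $y$, and $z_1(y')\le z^*$. By (A8) in state 1, $Z^1\in V$ with positive probability under $\mathbb P_1^T(\cdot\mid x^T=y')$. By (A9), $G_T$ then has positive probability under this law. Lemma A2(i) gives $\mathbb P_1(G_T)>0$, contradicting Lemma A2(ii). ‖

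### *Proof of Theorem 4*

Put $q_1=(1+\tau)/2$ and $q_0=(1-\tau)/2$. After any feasible observation, an agent chooses 0, chooses 1, or follows her signal. She therefore chooses 1 in state $\theta$ with probability $0$, $1$ or $q_\theta$. We may assume that she chooses 0 after an infeasible observation. Let $f_n$ now denote the probability of observing the record, counting an empty record as isolation.

Let $N$ be a large power of two, and let $k=|D\cap[2N]|=o(\log N)$. The set $J$ of recorded agents in $(N,2N]$ has at least $N/2$ members. A *pattern* is a map $\omega:D\cap[2N]\to\{0,1,*\}$. Let $\omega^\theta$ be obtained by replacing $*$ with $q_\theta$, and put

$$\alpha_n^\theta(\omega)=r_nq_\theta+\sum_{h\in D,\,h<n}\mathbb Q_n(\{h\})\,\omega^\theta(h).$$

Let $\mu_{\theta,\omega}$ be the law on the recorded actions in $[2N]$ with conditional probabilities $\alpha_n^\theta(\omega)+f_n\varphi_n^\theta$, where $\varphi_n^\theta$ is the equilibrium response to the record.

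*Step 1: separation for almost every $\tau$.* Fix patterns $\omega$ and $\omega'$, and let $n\in J$. After any recorded history, the conditional probabilities of $\mu_{1,\omega}$ and $\mu_{0,\omega'}$ differ by one of the two amounts

$$\alpha_n^1(\omega)-\alpha_n^0(\omega')\qquad\text{or}\qquad\alpha_n^1(\omega)-\alpha_n^0(\omega')+f_n\tau.$$

Both are affine functions of $\tau$ with slope at least $r_n\ge(2N)^{-\gamma}$. Their coefficients depend only on $n$, the two patterns and the topology.

Fix $\zeta\in(\gamma,1/2)$. Call $n$ *bad* at $\tau$ if either amount has absolute value at most $N^{-\zeta}$. Each $n\in J$ is bad on a set of $\tau$ of measure at most $4N^{-\zeta}(2N)^\gamma$. By Markov's inequality, the set of $\tau$ at which at least half of $J$ is bad has measure at most $8N^{-\zeta}(2N)^\gamma$.

There are $9^k=N^{o(1)}$ pairs of patterns, so these measures are summable over all pairs and all large powers of two. By the Borel–Cantelli lemma, almost every $\tau$ has the following property: for all large $N$ and every pair of patterns, at least $N/4$ members of $J$ are not bad. Fix such a $\tau$.

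*Step 2: the record reveals the state.* By (A1),

$$\sqrt{ab}+\sqrt{(1-a)(1-b)}=1-\tfrac12H(a,b)\le1-\tfrac18(a-b)^2.$$

Summing over the recorded actions one at a time, starting with the last, gives

$$\sum_x\sqrt{\mu_{1,\omega}(x)\,\mu_{0,\omega'}(x)}\le\big(1-\tfrac18N^{-2\zeta}\big)^{N/4}\le\exp\big(-N^{1-2\zeta}/32\big).$$

Each profile $y$ of hidden actions in $[2N]$ determines a pattern $\omega(y)$, which states how an agent who sees only $x_h=y_h$ responds. Under $\sigma^0$, this response is the same for all observers. Factor the probability of a complete history into conditional probabilities, and bound the factors of hidden agents by one. This shows that each recorded profile $x$ satisfies $\mathbb P_\theta(x)\le\sum_y\mu_{\theta,\omega(y)}(x)$. Consequently,

$$\sum_x\min\{\mathbb P_0(x),\mathbb P_1(x)\}\le\sum_x\sqrt{\mathbb P_0(x)\,\mathbb P_1(x)}\le4^k\exp\big(-N^{1-2\zeta}/32\big)\longrightarrow0.$$

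The left side is twice the error probability of the best guess based on the record. That error is non-increasing over time, so it tends to zero. Agents observe the record with probability tending to one, and asymptotic learning follows. ‖

## REFERENCES

ACEMOGLU, D., CHERNOZHUKOV, V. and YILDIZ, M. (2016), "Fragility of Asymptotic Agreement under Bayesian Learning", *Theoretical Economics*, **11**, 187–225.

ACEMOGLU, D., DAHLEH, M. A., LOBEL, I. and OZDAGLAR, A. (2011), "Bayesian Learning in Social Networks", *Review of Economic Studies*, **78**, 1201–1236.

BANERJEE, A. (1992), "A Simple Model of Herd Behavior", *Quarterly Journal of Economics*, **107**, 797–817.

BANERJEE, A. and FUDENBERG, D. (2004), "Word-of-mouth Learning", *Games and Economic Behavior*, **46**, 1–22.

BIKHCHANDANI, S., HIRSHLEIFER, D. and WELCH, I. (1992), "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades", *Journal of Political Economy*, **100**, 992–1026.

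CHEN, X. (2026), "Comment on 'Bayesian Learning in Social Networks': Social Learning with Bounded Beliefs" (arXiv:2612.33492).

KABANOV, YU. M., LIPTSER, R. SH. and SHIRYAEV, A. N. (1977), "On the Question of Absolute Continuity and Singularity of Probability Measures", *Mathematics of the USSR-Sbornik*, **33**, 203–221.

KAKUTANI, S. (1948), "On Equivalence of Infinite Product Measures", *Annals of Mathematics*, **49**, 214–224.

PERES, Y., RÁCZ, M. Z., SLY, A. and STUHL, I. (2020), "How Fragile Are Information Cascades?", *Annals of Applied Probability*, **30**, 2796–2814.

PERES, Y., SCHLAG, W. and SOLOMYAK, B. (2000), "Sixty Years of Bernoulli Convolutions", in *Fractal Geometry and Stochastics II* (Basel: Birkhäuser), 39–65.

SGROI, D. (2002), "Optimizing Information in the Herd: Guinea Pigs, Profits, and Welfare", *Games and Economic Behavior*, **39**, 137–166.

SMITH, L. and SØRENSEN, P. (2000), "Pathological Outcomes of Observational Learning", *Econometrica*, **68**, 371–398.

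SMITH, L. and SØRENSEN, P. (2008), "Rational Social Learning with Random Sampling" (Working Paper).

SUGANO, T. (2026), "Social Learning on Deterministic Networks" (arXiv:2612.21919).

VIVES, X. (1993), "How Fast Do Rational Agents Learn?", *Review of Economic Studies*, **60**, 329–347.
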